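\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Shannon's inequality for weakly coupled variables]{Shannon's Entropy Power Inequality for Weakly Coupled Log-Supermodular Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Madiman, Melbourne and Roberto extended the entropy power inequality to summands with a log-supermodular joint density, at the price of replacing entropies by conditional entropies. We show that for real summands the conditioning can be removed when the interaction is weak in the sense of Dobrushin. Shannon's inequality then holds in its original form, for any number of summands and arbitrary marginal laws of finite entropy. It suffices that the couplings at each site add up to at most $1/10$, or that they add up to at most $\alpha<1$ and none exceeds $10^{-7}(1-\alpha)^2$. In this range mutual information strengthens the inequality, and the sum may be replaced by a nonlinear increasing function. For smooth bounded interactions, log-supermodularity is necessary for the inequality to hold with all single-site laws. General strong couplings are not covered.
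\end{abstract}

\maketitle

\section{Introduction}

Let $Y$ be a real random variable with density $f$. Its \emph{entropy} and \emph{entropy power} are
\[
h(Y)=-\E\log f(Y),\qquad N(Y)=e^{2h(Y)},
\]
and we say that $Y$ has finite entropy if $\log f(Y)$ is integrable. One has $N(Y)\le 2\pi e\Var Y$, with equality for Gaussian variables. For independent $X_1,\dots,X_n$, the entropy power inequality (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} reads
\begin{equation}\label{eq:EPI}
N(X_1+\dots+X_n)\ge N(X_1)+\dots+N(X_n).
\end{equation}
Its place in information theory, probability and geometry is described in \cite{DCT91}.

Positive dependence increases the variance of a sum, so one may hope that it preserves \eqref{eq:EPI}. Entropic methods were applied to dependent sums by Carlen and Soffer \cite{CS91}. Takano \cite{Tak96}, Johnson \cite{Joh04} and Rioul \cite{Rio11} gave sufficient conditions for \eqref{eq:EPI} or for a conditional form of it. Those conditions concern score functions, depend on the marginal laws, and have to be checked all along the heat flow. Hao and Jog \cite{HJ18} bounded the entropy of a sum by the joint entropy when the law is invariant under changes of sign; see also \cite{MNT20}.

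The closest work to ours is that of Madiman, Melbourne and Roberto \cite{MMR1,MMR2}, who found a hypothesis that can be read off the joint density $p$. If $p$ is \emph{log-supermodular}, that is $p(x)p(y)\le p(x\wedge y)\,p(x\vee y)$, then
\begin{equation}\label{eq:MMR}
N(X_1+\dots+X_n)\ge\sum_{k=1}^n N(X_k\mid X_j,\ j\ne k),
\end{equation}
where the terms on the right are formed with conditional entropies. Their theorem also covers random vectors. The right side of \eqref{eq:MMR} is strictly smaller than that of \eqref{eq:EPI} as soon as there is any dependence. They obtain \eqref{eq:EPI} up to a correction factor, and point out that their argument does not determine its sign.

Our purpose is to prove \eqref{eq:EPI} itself, for any number of summands, under a hypothesis that leaves the marginal laws free. We consider densities
\begin{equation}\label{eq:p}
p(x)=e^{H(x)}\prod_{k=1}^n f_k(x_k),\qquad x\in\R^n,
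\end{equation}
where the single-site laws $f_k$ are arbitrary probability densities and the interaction $H\colon\R^n\to\R$ is bounded and Borel. Such a density is log-supermodular when $H$ is supermodular, meaning $H(x)+H(y)\le H(x\wedge y)+H(x\vee y)$. The \emph{couplings} of $H$ are $J_{kk}=0$ and, for $j\ne k$,
\[
J_{jk}=\frac14\sup_{x,s,t}\big|H(x+se_j+te_k)-H(x+se_j)-H(x+te_k)+H(x)\big| .
\]
We put
\[
\alpha=\max_k\sum_j J_{jk},\qquad \eps=\max_{j,k}J_{jk}.
\]
With this normalization, $\alpha<1$ is the usual form of Dobrushin's high temperature condition \cite{Dob68}.

\begin{thm}\label{thm:intro}
Let $X_1,\dots,X_n$ be real random variables of finite entropy with joint density \eqref{eq:p}, where $H$ is bounded and supermodular. Assume that
\begin{equation}\label{eq:weak}
\alpha\le\frac1{10},\qquad\text{or that}\qquad \alpha<1\ \text{ and }\ \eps\le10^{-7}(1-\alpha)^2 .
\end{equation}
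Then
\[
N(X_1+\dots+X_n)\ge N(X_1)+\dots+N(X_n),
\]
and the inequality is strict unless the $X_k$ are independent.
\end{thm}

The basic example is a ferromagnet on a graph of maximal degree $\Delta$,
\[
H(x)=\frac{\beta}{\Delta}\sum_{\{j,k\}\ \mathrm{edge}}s_j(x_j)s_k(x_k)+\mathrm{const},
\]
with nondecreasing $s_k\colon\R\to[-1,1]$. The theorem applies on every graph when $0\le\beta\le1/10$. It applies for every $0\le\beta<1$ once $\Delta\ge10^7(1-\beta)^{-2}$. Since $\beta=1$ is the mean-field critical point of the Ising model, this reaches the whole mean-field high temperature phase as the degree grows.

Condition \eqref{eq:weak} involves neither $n$ nor the $f_k$, and increasing changes of the individual coordinates do not affect it. No moments, smoothness or log-concavity are assumed. The theorem cannot be deduced from the independent case by continuity, because at fixed coupling the slack in Shannon's inequality for the $f_k$ may be zero.

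More is proved in Theorem \ref{thm:main}. The sum may be replaced by an increasing function of $X$, and the mutual information, which is a loss in \eqref{eq:MMR}, becomes a gain. In the other direction, if $H$ is bounded, $C^2$ and not supermodular, then \eqref{eq:EPI} fails for some choice of the $f_k$ (Proposition \ref{prop:converse}). So among smooth interactions satisfying \eqref{eq:weak}, Shannon's inequality holds for all single-site laws exactly when the interaction is supermodular. We do not prove \eqref{eq:EPI} for all log-supermodular densities on $\R^n$: our argument needs weak coupling, although the constants in \eqref{eq:weak} are not optimized.

The proof replaces the heat flow by monotone maps to the Gaussian law, a device that we take from Rioul's transport proof of the classical EPI \cite{Rio17}. Conditioning $X_k$ on other variables costs entropy, to second order in the coupling. It also makes the resulting Gaussian variables negatively correlated, which is a gain of first order. The difficulty is that summands may have very different sizes, so that a large summand cannot afford to be conditioned on a small one. We therefore condition it only partially, by averaging over a nested family of conditionings.

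Section \ref{sec:notn} collects notation and one-dimensional facts. Section \ref{sec:scores} contains the inequalities for normal scores that take the place of Fisher information inequalities. In Section \ref{sec:nested} they are combined into an EPI with an explicit gain and an explicit loss. Section \ref{sec:main} shows that the gain exceeds the loss under \eqref{eq:weak}. Counterexamples and comparisons are in Section \ref{sec:final}.

\section{Notation and definitions}\label{sec:notn}

Until Section \ref{sec:final}, $X=(X_1,\dots,X_n)$ has the density \eqref{eq:p}, $H$ is bounded and supermodular, and each $X_k$ has finite entropy. We write $[m]=\{1,\dots,m\}$, $X_A=(X_j)_{j\in A}$, $X_{-j}=X_{[n]\setminus\{j\}}$ and $\osc g=\sup g-\inf g$. A function is called increasing if it is nondecreasing in each variable. All functions are Borel.

Conditional densities are computed by freezing variables in $H$, so they are defined for all values of the conditioning variables. A quotient of two conditional densities of $X_k$ is understood after cancelling the common factor $f_k$. The vector $X_{[m]}$ has a density of the form \eqref{eq:p}, with interaction
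\[
H_m(x_1,\dots,x_m)=\log\int e^{H(x)}\prod_{i>m}f_i(x_i)\,dx_i .
\]
We use two classical consequences of the four functions theorem, for which we refer to Karlin and Rinott \cite{KR80}.
\begin{itemize}
\item[(P1)] Each $H_m$ is supermodular.
\item[(P2)] If $A,B\subset[n]$ are disjoint and $g$ is bounded and increasing, then $\E[g(X_B)\mid X_A=x_A]$ is increasing in $x_A$.
\end{itemize}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $h_0=\frac12\log(2\pi e)$. The function $\U=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, symmetric about $1/2$, and vanishes at the endpoints. It satisfies
\begin{equation}\label{eq:kappa}
\U(t)\ge\kappa\,t(1-t),\qquad \kappa=\sqrt{8/\pi}.
\end{equation}
Indeed, comparing the Gaussian measure of a square with that of its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$, which is \eqref{eq:kappa} at $t=\Phi(x)$.

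For a density $f$ on $\R$ with distribution function $F$, define its \emph{normal score} and its \emph{weight} by
\[
G=\Phi^{-1}\circ F,\qquad w=\frac{\varphi(G)}{f}=\frac{\U(F)}{f}.
\]
If $Y$ has density $f$, then $G(Y)$ is standard normal and $G'(Y)=1/w(Y)$ almost surely.

\begin{lem}\label{lem:ibp}
Let $Y,Y'$ be independent with density $f$, and let $g$ be increasing with $\E g(Y)^2<\infty$. Then
\begin{equation}\label{eq:ibp}
\E[G(Y)g(Y)]\ge\E[w(Y)g'(Y)],
\end{equation}
with equality if, on the interval $\{0<F<1\}$, $g$ is locally absolutely continuous and $g'$ vanishes almost everywhere on $\{f=0\}$. Moreover,
\begin{equation}\label{eq:gini}
\E[G(Y)g(Y)]\ge\kappa\int_\R\Var(\one_{g(Y)>s})\,ds=\frac\kappa2\,\E|g(Y)-g(Y')| .
\end{equation}
\end{lem}

\begin{proof}
We have $\E G(Y)=0$ and $\E[G(Y)\one_{Y>t}]=\U(F(t))$. Write $g$ as a constant plus a superposition of steps. Fubini's theorem gives
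\[
\E[G(Y)g(Y)]=\int_{\{0<F<1\}}\U(F(t))\,dg(t)=\int_\R\U\big(\PP(g(Y)>s)\big)\,ds .
\]
The first integral yields \eqref{eq:ibp} and its equality case. The second yields \eqref{eq:gini}, by \eqref{eq:kappa}.
\end{proof}

\begin{lem}\label{lem:ratio}
Let $f$ and $\tilde f$ be conditional densities of $X_k$, given values of two sets of other coordinates, which may be different or empty. Let $w$ and $\tilde w$ be their weights. Then
\[
\osc\log(\tilde f/f)\le4\alpha,\qquad|\log(\tilde f/f)|\le4\alpha,\qquad\tilde w\le e^{4\alpha}w .
\]
\end{lem}

\begin{proof}
Write $H(t,y)$ with $t=x_k$ and $y=x_{-k}$, and fix $s,t$. Changing the coordinates of $y$ one at a time, we see that $H(t,y)-H(s,y)$ stays in a closed interval of length $4\alpha$. Both $f/f_k$ and $\tilde f/f_k$ have the form $\int e^{H(\cdot,y)}d\mu(y)$, so the increments of their logarithms from $s$ to $t$ lie in this interval. This proves the first bound. The second follows because $f$ and $\tilde f$ have the same integral. By concavity of $\U$,
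\[
\frac{\U(\tilde F)}{\U(F)}\le\max\Big\{\frac{\tilde F}{F},\frac{1-\tilde F}{1-F}\Big\}\le\sup\frac{\tilde f}{f},
\]
and the third bound now follows from the first.
\end{proof}

\section{Normal score inequalities for dependent random variables}\label{sec:scores}

For $k\le m\le n$, let $f_k^m$ be the conditional density of $X_k$ given $X_{[m]\setminus\{k\}}$, and let $F_k^m$, $G_k^m$ and $w_k^m$ be its distribution function, normal score and weight. These are functions of $x_1,\dots,x_m$, evaluated at $X$ unless we indicate otherwise. Thus $G_k^m$ is standard normal and independent of $X_{[m]\setminus\{k\}}$. The mutual information
\[
I_k^m=I(X_k;X_{[m]\setminus\{k\}})
\]
is nondecreasing in $m$, and finite by Lemma \ref{lem:ratio}. The same lemma shows that $\log w_k^m$ is integrable, and
\begin{equation}\label{eq:logw}
\E\log w_k^m=h(X_k)-I_k^m-h_0 .
\end{equation}

An increasing function has partial derivatives $\partial_k$ almost everywhere on the set where it is finite.

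\begin{prop}\label{prop:drift}
Let $\tau\colon\R^n\to[-\infty,\infty]$ be increasing, with $\E\tau(X)^2<\infty$. For $k\le m$,
\[
\E[\tau(X)\,G_k^m]\ge\E[w_k^m\,\partial_k\tau(X)] .
\]
\end{prop}

\begin{proof}
Suppose first that $\tau$ is bounded. Fix the value of $X_{[m]\setminus\{k\}}$ and omit it from the notation. Let $q_t$ be the conditional law of $(X_{m+1},\dots,X_n)$ given also $X_k=t$, and put $g(t)=\int\tau(t,y)\,dq_t(y)$. For $s<t$, (P2) gives
\[
g(t)-g(s)\ge\int\big(\tau(t,y)-\tau(s,y)\big)\,dq_s(y)\ge0 .
\]
So $g$ is increasing, and Fatou's lemma gives $g'(s)\ge\int\partial_k\tau(s,y)\,dq_s(y)$ for almost every $s$. Apply \eqref{eq:ibp} to $g$ and $f_k^m$, and average over the fixed coordinates.

In general, truncate $\tau$ at $\pm R$. This does not change $\partial_k\tau$ on $\{|\tau|<R\}$, and we let $R\to\infty$.
\end{proof}

Next we compare the scores of one variable under different conditionings.

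\begin{prop}\label{prop:same}
For $k\le l\le m$,
\begin{equation}\label{eq:same}
\E[G_k^lG_k^m]=\E[w_k^m/w_k^l].
\end{equation}
For $k\le m<n$,
\begin{equation}\label{eq:super}
\E[w_k^{m+1}\mid X_{[m]}]\le w_k^m .
\end{equation}
\end{prop}

\begin{proof}
Condition on $X_{[m]\setminus\{k\}}$. As a function of $x_k$, the score $G_k^l$ has derivative $f_k^l/\varphi(G_k^l)$, so \eqref{eq:same} is the equality case of \eqref{eq:ibp}.

Let $q$ be the conditional law of $X_{m+1}$ given $X_{[m]\setminus\{k\}}$. By Bayes' formula, the law of $X_{m+1}$ given $X_{[m]}$ is $(f_k^{m+1}/f_k^m)\,q$. Also $\int F_k^{m+1}dq=F_k^m$. Jensen's inequality then gives
\[
\E[w_k^{m+1}\mid X_{[m]}]=\frac1{f_k^m}\int\U(F_k^{m+1})\,dq\le\frac{\U(F_k^m)}{f_k^m}.\qedhere
\]
\end{proof}

Scores of different variables are nonpositively correlated. To quantify this, let $X^{(j)}$ be obtained from $X$ by replacing $X_j$ with a copy $X_j'$ that is conditionally independent of it given $X_{-j}$. Define
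\begin{equation}\label{eq:GL}
\Gamma_m=\frac\kappa2\sum_{\substack{j,k\le m\\ j\ne k}}\E\big|G_k^m(X)-G_k^m(X^{(j)})\big|,\qquad \Lambda_m=\sum_{k\le m}I_k^m .
\end{equation}
These will be the gain and the loss.

\begin{prop}\label{prop:cross}
For all $l,m\in[n]$,
\[
\sum_{\substack{k\le l,\ j\le m\\ j\ne k}}\E[G_k^lG_j^m]\le-\Gamma_{\min(l,m)} .
\]
\end{prop}

\begin{proof}
By symmetry let $l\le m$. If $j>l$, then $G_k^l$ is a function of $X_{[m]\setminus\{j\}}$ and the term vanishes. If $j\le l$, then $g=-G_k^l$ is increasing in $x_j$ by (P2). We apply \eqref{eq:gini} conditionally on $X_{[m]\setminus\{j\}}$, and use that further conditioning lowers the expected conditional variance:
\begin{align*}
\E[g\,G_j^m]&\ge\kappa\int_\R\E\Var(\one_{g>s}\mid X_{[m]\setminus\{j\}})\,ds\\
&\ge\kappa\int_\R\E\Var(\one_{g>s}\mid X_{-j})\,ds=\frac\kappa2\,\E|g(X)-g(X^{(j)})| .
\end{align*}
Summing over $j$ and $k$ finishes the proof.
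\end{proof}

\begin{remark}
The variables $G_1^1,\dots,G_n^n$ are independent standard normals. Let $\tau$ be the normal score of $S=X_1+\dots+X_n$, and suppose that $S$ has finite entropy. Proposition \ref{prop:drift} and Jensen's inequality give $\E[\tau G_k^k]\ge\exp(h(X_k)-I_k^k-h(S))$. Bessel's inequality then yields $N(S)\ge\sum_kN(X_k\mid X_{[k-1]})$, which implies \eqref{eq:MMR} in our setting. These particular scores are uncorrelated and produce no gain, so the scores with $m>k$ are needed to remove the conditioning.
\end{remark}

\section{EPI for dependent variables via nested conditioning}\label{sec:nested}

Fix $\lambda_1\ge\dots\ge\lambda_n>0$ with $\sum_k\lambda_k^2=1$, and set $\lambda_{n+1}=0$. We form the convex combinations
\[
\bar G_k=\sum_{m=k}^n\frac{\lambda_m-\lambda_{m+1}}{\lambda_k}\,G_k^m,\qquad
\bar w_k=\sum_{m=k}^n\frac{\lambda_m-\lambda_{m+1}}{\lambda_k}\,w_k^m .
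\]
For $m>k$, a fraction $\lambda_m/\lambda_k$ of this mixture is conditioned on $X_m$. The next lemma shows that the cost is governed by the \emph{square} of that fraction. Convexity alone would give the first power, which is not enough.

\begin{lem}\label{lem:cost}
For every $k$,
\[
\frac12\big(\E\bar G_k^2-1\big)-\E\log\bar w_k\le h_0-h(X_k)+e^{8\alpha}\sum_{m=k}^n\frac{\lambda_m^2-\lambda_{m+1}^2}{\lambda_k^2}\,I_k^m .
\]
\end{lem}

\begin{proof}
We drop the subscript $k$ and put $t_m=\lambda_m/\lambda_k$. For $k\le l\le n$ let
\[
A_l=G^k+\sum_{m=k+1}^lt_m(G^m-G^{m-1}),\qquad v_l=w^k+\sum_{m=k+1}^lt_m(w^m-w^{m-1}),
\]
and let $B_l=\frac12(\E A_l^2-1)-\E\log v_l$. We have to bound $B_n$. By \eqref{eq:logw}, $B_k=h_0-h(X_k)+I^k$.

Fix $l<n$. Since $t_m$ is nonincreasing and $t_k=1$, we have $A_l=\sum_{m=k}^lc_mG^m$ and $v_l=\sum_{m=k}^lc_mw^m$ for one and the same probability vector $(c_m)$. Write $t=t_{l+1}$, $\delta G=G^{l+1}-G^l$, $\delta w=w^{l+1}-w^l$ and $\rho(r)=r-1-\log r$. Then
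\begin{equation}\label{eq:step}
B_{l+1}-B_l=t\,\E\Big[A_l\,\delta G-\frac{\delta w}{v_l}\Big]+\frac{t^2}2\,\E(\delta G)^2+\E\rho\Big(\frac{v_{l+1}}{v_l}\Big).
\end{equation}
All quotients of weights here are bounded, by Lemma \ref{lem:ratio}. By \eqref{eq:same}, the first expectation equals
\[
\E\Big[\delta w\,\Big(\sum_{m=k}^l\frac{c_m}{w^m}-\frac1{v_l}\Big)\Big].
\]
The inner bracket is a function of $X_{[l]}$, and it is nonnegative by convexity of $r\mapsto1/r$. By \eqref{eq:super}, this expectation is at most zero.

At a given point, all the $w^m$ and $v_m$ lie in an interval $[a,e^{4\alpha}a]$, again by Lemma \ref{lem:ratio}. For $u,v$ in this interval, the formula $\rho(v/u)=\int_u^v(v-s)s^{-2}ds$ gives
\[
e^{-8\alpha}\,\frac{(v-u)^2}{2a^2}\le\rho(v/u)\le\frac{(v-u)^2}{2a^2}.
\]
Since $v_{l+1}-v_l=t\,\delta w$, it follows that $\rho(v_{l+1}/v_l)\le e^{8\alpha}t^2\rho(w^{l+1}/w^l)$. By \eqref{eq:same} we have $\frac12\E(\delta G)^2=1-\E[w^{l+1}/w^l]$, and so by \eqref{eq:logw}
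\[
\frac12\,\E(\delta G)^2+\E\rho\Big(\frac{w^{l+1}}{w^l}\Big)=-\E\log\frac{w^{l+1}}{w^l}=I^{l+1}-I^l .
\]
Therefore \eqref{eq:step} gives $B_{l+1}-B_l\le e^{8\alpha}t_{l+1}^2(I^{l+1}-I^l)$. Add these inequalities, use $I^k\le e^{8\alpha}I^k$, and sum by parts.
\end{proof}

We can now prove a linearized EPI with remainder. No smallness of the couplings is needed yet.

\begin{prop}\label{prop:linear}
Let $T\colon\R^n\to\R$ be increasing. Assume that $T(X)$ has a density and that each $\log\partial_kT(X)$ is integrable. Then $h(T(X))$ exists in $(-\infty,\infty]$, and
\begin{align*}
h(T(X))\ge{}&\sum_{k=1}^n\lambda_k^2\big(h(X_k)+\E\log\partial_kT(X)-\log\lambda_k\big)\\
&+\sum_{m=1}^n(\lambda_m^2-\lambda_{m+1}^2)\Big(\frac12\Gamma_m-e^{8\alpha}\Lambda_m\Big).
\end{align*}
\end{prop}

\begin{proof}
Let $f$ be the density of $T(X)$, let $\psi$ be its normal score, and put $\tau=\psi\circ T$. Then $\tau$ is increasing and $\tau(X)$ is standard normal. Almost surely,
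\begin{equation}\label{eq:chain}
\log\partial_k\tau=\log\partial_kT+\log f(T)-\log\varphi(\tau).
\end{equation}
Proposition \ref{prop:drift} gives $\E[w_1^1\partial_1\tau]\le1$, and $\log w_1^1$ is integrable. Hence $\log f(T)$ has an integrable positive part, so $h(T(X))$ exists in $(-\infty,\infty]$. We may assume that it is finite. Then \eqref{eq:chain} gives
\begin{equation}\label{eq:logtau}
\E\log\partial_k\tau=\E\log\partial_kT-h(T(X))+h_0 .
\end{equation}

Let $\sigma=\sum_k\lambda_k\bar G_k$. By the Cauchy--Schwarz inequality and Proposition \ref{prop:drift},
\[
(\E\sigma^2)^{1/2}\ge\E[\tau\sigma]\ge\E\sum_k\lambda_k^2\,\frac{\bar w_k\,\partial_k\tau}{\lambda_k}.
\]
Take logarithms. Using $\log r\le r-1$ on the left and Jensen's inequality on the right,
\begin{equation}\label{eq:jensen}
\frac12(\E\sigma^2-1)\ge\sum_k\lambda_k^2\big(\E\log\bar w_k+\E\log\partial_k\tau-\log\lambda_k\big).
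\end{equation}
Set $\mu_m=\lambda_m-\lambda_{m+1}$, so that $\sigma=\sum_m\mu_m\sum_{k\le m}G_k^m$. The sum of $\mu_l\mu_{l'}$ over the pairs with $\min(l,l')=m$ is $\lambda_m^2-\lambda_{m+1}^2$. Proposition \ref{prop:cross} therefore gives
\[
\E\sigma^2-1\le\sum_k\lambda_k^2\big(\E\bar G_k^2-1\big)-\sum_m(\lambda_m^2-\lambda_{m+1}^2)\,\Gamma_m .
\]
Insert this bound and \eqref{eq:logtau} in \eqref{eq:jensen}, and apply Lemma \ref{lem:cost} to each $k$.
\end{proof}

\section{Entropy power inequality without conditioning}\label{sec:main}

It remains to compare $\Lambda_m$ with $\Gamma_m$. We start with two consequences of Dobrushin's condition. The first is a case of the Poincar\'e inequality of Wu \cite{Wu06}, and the second is a version of Dobrushin's comparison estimate. Short proofs are included.

\begin{lem}\label{lem:dob}
Assume that $\alpha<1$.
\begin{itemize}
\item[(a)] For bounded $g$, $\displaystyle(1-\alpha)\Var g(X)\le\frac12\sum_j\E\big(g(X)-g(X^{(j)})\big)^2$.
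\item[(b)] The couplings $J_{jk}^{(m)}$ of $H_m$ are at most $\eps/(1-\alpha)$.
\end{itemize}
\end{lem}

\begin{proof}
Both parts use the bound $|\Cov(u,v)|\le\frac14\osc u\,\osc v$.

(a) Let $E_j$ be conditional expectation given $X_{-j}$, and let $\delta_i(g)$ be the largest oscillation of $g$ in the variable $x_i$ alone. For $i\ne j$, a change of $x_i$ multiplies the conditional density of $X_j$ by a factor $e^u$ with $\osc u\le4J_{ij}$. Interpolating with the normalized factors $e^{tu}$, $0\le t\le1$, and using the covariance bound, we find
\[
\delta_i(E_jg)\le\delta_i(g)+J_{ij}\,\delta_j(g),\qquad\delta_j(E_jg)=0 .
\]
So $P=\frac1n\sum_jE_j$ contracts $\sum_i\delta_i$ by the factor $\gamma=1-(1-\alpha)/n$. If $g$ has mean zero and variance one, it follows that $\|P^rg\|_\infty\le\gamma^r\sum_i\delta_i(g)$. The operator $P$ is self-adjoint and positive semidefinite on $L^2(p)$, so $\langle g,Pg\rangle^r\le\langle g,P^rg\rangle$. Letting $r\to\infty$ gives $\langle g,Pg\rangle\le\gamma$, which is (a).

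(b) Let $j,k<m$ be distinct, and fix the four corners of a rectangle in the directions $e_j,e_k$ of $\R^{m-1}$. Let $L_{s,t}(y)$, for $s,t\in[0,1]$, be the bilinear interpolation of the four functions $y\mapsto H_m(\text{corner},y)$. Then
\[
\partial_s\partial_t\log\int e^{L_{s,t}}f_m=\E[\partial_s\partial_tL]+\Cov(\partial_sL,\partial_tL),
\]
where the moments refer to the density proportional to $e^{L_{s,t}}f_m$. We have $|\partial_s\partial_tL|\le4J_{jk}^{(m)}$, $\osc\partial_sL\le4J_{jm}^{(m)}$ and $\osc\partial_tL\le4J_{mk}^{(m)}$. Integration over $s$ and $t$ gives
\[
J_{jk}^{(m-1)}\le J_{jk}^{(m)}+J_{jm}^{(m)}J_{mk}^{(m)} .
\]
Give a walk in $[n]$ the product of the couplings $J$ along its steps as weight. By downward induction on $m$, $J_{jk}^{(m)}$ is at most the total weight of the walks from $j$ to $k$ whose interior vertices all exceed $m$. The walks from $j$ to $k$ with $r\ge1$ steps have total weight at most $\alpha^{r-1}\eps$, and (b) follows.
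\end{proof}

The next lemma bounds a second order quantity by a first order one. It uses the monotonicity of a likelihood ratio, and stochastic ordering would not be enough.

\begin{lem}\label{lem:mlr}
Let $q_0$ and $q_1=e^uq_0$ be probability densities on $\R$ with normal scores $G_0$ and $G_1$, where $u$ is increasing and $\osc u\le\eta<\infty$. Let $\nu$ be a probability density with $\osc\log(\nu/q_i)\le D$ for $i=0,1$. Then
\[
\int u^2\,\nu\le\frac{\eta\,e^D}{\kappa}\int|G_0-G_1|\,\nu .
\]
\end{lem}

\begin{proof}
For $0\le t\le1$, let $q_t$ be the probability density proportional to $e^{tu}q_0$, let $G_t$ be its normal score, and let $u_t=\partial_t\log q_t=u-\int uq_t$. Put
\[
z_t(x)=-\partial_tG_t(x)=\frac1{\varphi(G_t(x))}\int_x^\infty u_tq_t .
\]
This is nonnegative because $u_t$ is increasing and centered. Since $G_t'=q_t/\varphi(G_t)$, Fubini's theorem gives $\int z_tq_t=\int u_tG_tq_t$. If $Y,Y'$ are independent with density $q_t$, then \eqref{eq:gini} gives
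\[
\int u_t^2q_t=\frac12\,\E\big(u(Y)-u(Y')\big)^2\le\frac\eta2\,\E|u(Y)-u(Y')|\le\frac\eta\kappa\int z_tq_t .
\]
By convexity, $\osc\log(\nu/q_t)\le D$. Both $u_t^2$ and $z_t$ are nonnegative, so
\[
\int u_t^2\,\nu\le\frac{\eta\,e^D}\kappa\int z_t\,\nu .
\]
Integrate over $t$. We have $\int_0^1z_t\,dt=G_0-G_1$, and $u=\int_0^1u_t\,dt$ gives $u^2\le\int_0^1u_t^2\,dt$.
\end{proof}

Let $b(z)=(e^z-1-z)/z^2=\int_0^1(1-t)e^{tz}dt$, an increasing function of $z\in\R$. For $\alpha<1$ define
\[
J_*=\min\Big\{\alpha,\frac\eps{1-\alpha}\Big\},\qquad
\theta(\alpha,\eps)=\frac{\pi\,b(4\alpha)\,e^{12\alpha+4\eps}\,J_*}{1-\alpha}.
\]

\begin{prop}\label{prop:compare}
If $\alpha<1$, then $e^{8\alpha}\Lambda_m\le\frac12\,\theta(\alpha,\eps)\,\Gamma_m$ for every $m$.
\end{prop}

\begin{proof}
Fix $k\le m$, let $p_k$ be the density of $X_k$, and let $\ell=\log(f_k^m/p_k)$. Then $\E\ell=I_k^m$ and $\E[e^{-\ell}\mid X_k]=1$. Write $\bar\ell=\E[\ell\mid X_k]$. By Lemma \ref{lem:ratio}, two values of $\ell$ with the same $x_k$ differ by at most $4\alpha$, so $\bar\ell-\ell\le4\alpha$. Since $e^z\le1+z+b(4\alpha)z^2$ for $z\le4\alpha$,
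\[
\bar\ell=\log\E[e^{\bar\ell-\ell}\mid X_k]\le b(4\alpha)\Var(\ell\mid X_k).
\]
Given $X_k$, the other coordinates have a density of the form \eqref{eq:p} whose couplings are no larger than those of $H$. Lemma \ref{lem:dob}(a) applies to it, and gives
\begin{equation}\label{eq:ES}
I_k^m\le\frac{b(4\alpha)}{2(1-\alpha)}\sum_{j\le m,\ j\ne k}\E\big(\ell(X)-\ell(X^{(j)})\big)^2 .
\end{equation}

Fix such a $j$ and condition on $(X_{-k},X_j')$. Let $q_0$ and $q_1$ be the density $f_k^m$ with its $j$th variable set to the smaller and to the larger of $X_j,X_j'$, respectively. Let $u=\log(q_1/q_0)$. Then
\[
|\ell(X)-\ell(X^{(j)})|=|u(X_k)|,\qquad|G_k^m(X)-G_k^m(X^{(j)})|=|G_0(X_k)-G_1(X_k)| .
\]
By (P1), $u$ is increasing. By Lemmas \ref{lem:ratio} and \ref{lem:dob}(b), $\osc u\le4J_*$.

The conditional density $\nu$ of $X_k$ is proportional to $p(x_k\mid x_{-k})\,p(x_j'\mid x_{-j})$. A change of $x_k$ alters $\log p(\cdot\mid x_{-j})$ by a function of oscillation at most $4J_{jk}$. By normalization, that function is also at most $4J_{jk}$ in absolute value. Together with Lemma \ref{lem:ratio}, this gives $\osc\log(\nu/q_i)\le4\alpha+4\eps$. We apply Lemma \ref{lem:mlr} and remove the conditioning:
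\[
\E\big(\ell(X)-\ell(X^{(j)})\big)^2\le\frac{4J_*e^{4\alpha+4\eps}}{\kappa}\,\E\big|G_k^m(X)-G_k^m(X^{(j)})\big| .
\]
Insert this in \eqref{eq:ES} and sum over $k\le m$. By \eqref{eq:GL},
\[
\Lambda_m\le\frac{4J_*\,b(4\alpha)\,e^{4\alpha+4\eps}}{\kappa^2(1-\alpha)}\,\Gamma_m ,
\]
which is the claim since $\kappa^2=8/\pi$.
\end{proof}

Here is the general form of our result.

\begin{thm}\label{thm:main}
Let $X_1,\dots,X_n$ have finite entropies and joint density \eqref{eq:p}, with $H$ bounded and supermodular. Assume that $\alpha<1$ and that $\theta(\alpha,\eps)\le\theta$ for some $\theta\in(0,1]$. Let $T\colon\R^n\to\R$ be increasing, such that $T(X)$ has a density and each $\log\partial_kT(X)$ is integrable. Put
\[
M_k=N(X_k)\,e^{2\E\log\partial_kT(X)},\qquad M=M_1+\dots+M_n,
\]
and label the variables so that $M_1\ge\dots\ge M_n$. Then
\[
N(T(X))\ge M\exp\Big\{2\Big(\frac1\theta-1\Big)\sum_{k=2}^n\frac{M_k}{M}\,I(X_k;X_1,\dots,X_{k-1})\Big\}\ge M .
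\]
\end{thm}

\begin{proof}
Apply Proposition \ref{prop:linear} with $\lambda_k^2=M_k/M$. The first sum there equals $\frac12\log M$. By Proposition \ref{prop:compare} and the inequality $I_k^m\ge I_k^k$,
\[
\frac12\Gamma_m-e^{8\alpha}\Lambda_m\ge\Big(\frac1\theta-1\Big)e^{8\alpha}\Lambda_m\ge\Big(\frac1\theta-1\Big)\sum_{k\le m}I_k^k .
\]
Hence the second sum is at least $(1/\theta-1)\sum_k\lambda_k^2I_k^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro}]
Note that $\eps\le\alpha$. If $\alpha\le1/10$, then
\[
\theta(\alpha,\eps)\le\frac\pi9\,b(0.4)\,e^{1.6}<\frac{3.142\cdot0.574\cdot4.954}{9}<0.993 .
\]
In the second case of \eqref{eq:weak}, the bound $b(4)<3.1$ gives
\[
\theta(\alpha,\eps)\le10^{-7}\,\pi\,b(4)\,e^{12.01}<0.2 .
\]
Apply Theorem \ref{thm:main} with $\theta=0.993$ and $T(x)=x_1+\dots+x_n$. Equality in \eqref{eq:EPI} forces $I(X_k;X_1,\dots,X_{k-1})=0$ for all $k$, which means independence.
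\end{proof}

One kind of strong coupling can be added at no cost, namely a Curie--Weiss term of any strength. The proof is the classical Hubbard--Stratonovich transformation.

\begin{coro}\label{cor:CW}
Let $p$ be a compactly supported density satisfying the hypotheses of Theorem \ref{thm:intro}, and let $\beta>0$. If $Y=(Y_1,\dots,Y_n)$ has density proportional to $p(y)\,e^{\beta(y_1+\dots+y_n)^2/2}$, then $N(Y_1+\dots+Y_n)\ge\sum_kN(Y_k)$.
\end{coro}

\begin{proof}
Let $S=\sum_kY_k$ and, given $Y$, let $Z$ be normal with mean $\beta S$ and variance $\beta$. Given $Z=z$, the density of $Y$ is proportional to $p(y)\prod_ke^{zy_k}$. This has the form \eqref{eq:p} with the same couplings. All the added factors are bounded above and below on the support, so the marginal entropies remain finite. Put $a_k=N(Y_k)/\sum_jN(Y_j)$. Theorem \ref{thm:intro} and the concavity of the logarithm give
\[
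h(S\mid Z)\ge\sum_ka_k\Big(h(Y_k\mid Z)-\frac12\log a_k\Big).
\]
Since $I(Y_k;Z)\le I(Y;Z)=I(S;Z)<\infty$, the same inequality holds without the conditioning. This is the claim.
\end{proof}

\section{Final remarks and comments on the existing literature}\label{sec:final}

\subsection{On the necessity of log-supermodularity}

However weak a smooth interaction is, its sign cannot be left free.

\begin{prop}\label{prop:converse}
Let $H$ be bounded, of class $C^2$, and not supermodular. Then there are Gaussian densities $f_1,\dots,f_n$ such that \eqref{eq:EPI} fails for the density proportional to $e^{H}\prod_kf_k$.
\end{prop}

\begin{proof}
Some mixed derivative of $H$ is negative at some point, which we take to be $0$. Give the two indices concerned the value $t_k=1$ and the other indices a small value $t_k>0$, so that
\[
c=\sum_{j\ne k}t_j^2t_k^2\,\partial_j\partial_kH(0)<0 .
\]
Let $R(x)=H(x)-H(0)-\langle\nabla H(0),x\rangle$, so that $|R(x)|\le C|x|^2$ on $\R^n$. Take $f_k(s)$ proportional to $\exp\{-s\,\partial_kH(0)-s^2/(2\delta^2t_k^2)\}$. With respect to $\gamma=\bigotimes_k\mathcal N(0,t_k^2)$, the vector $Y=X/\delta$ then has density proportional to $e^{R(\delta y)}$. By dominated convergence, as $\delta\to0$ this density is
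\[
1+\delta^2\Big(Q-\int Q\,d\gamma\Big)+o(\delta^2)\quad\text{in }L^2(\gamma),\qquad Q(y)=\tfrac12\langle y,\nabla^2H(0)y\rangle .
\]
It follows that $\sum_{j\ne k}\Cov(Y_j,Y_k)=c\,\delta^2+o(\delta^2)$, and that the relative entropy of $Y$ with respect to $\gamma$ is $O(\delta^4)$. The latter implies $N(Y_k)=2\pi e\Var Y_k+O(\delta^4)$. For small $\delta$,
\[
N\Big(\sum_kY_k\Big)\le2\pi e\Var\sum_kY_k=\sum_kN(Y_k)+2\pi e\,c\,\delta^2+o(\delta^2)<\sum_kN(Y_k).\qedhere
\]
\end{proof}

\subsection{On weaker forms of positive dependence}

A sum of integrable associated variables dominates the corresponding independent sum in the convex order \cite{DDR01}. If the dependent sum has a log-concave density, this gives \eqref{eq:EPI}, by the comparison of entropies used by Yu \cite{Yu09}. Without log-concavity, association is not enough. In the following example each variable is stochastically increasing in the other, which implies association \cite{EPW67}.

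\begin{prop}
Let $0<r<1$ and $c>1/(1+r)$. There are standard normal variables $X$ and $Y$ with a smooth positive joint density, each stochastically increasing in the other, such that $N(X+Y)<c\,(N(X)+N(Y))$.
\end{prop}

\begin{proof}
Let $p_r$ and $F_r$ be the density and distribution function of a standard normal pair with correlation $r$. Let $\chi$ be smooth and $1$-periodic with mean zero and $-1<\chi<r$, and let $\Theta$ be periodic with $\Theta''=\chi$. Let $\zeta\colon\R^2\to[0,1]$ be smooth and compactly supported. Put
\[
F=F_r+\delta^2\,\zeta\,p_r\,\Theta\Big(\frac{x+y}\delta\Big).
\]
With $\chi$ evaluated at $(x+y)/\delta$,
\[
\partial_x\partial_yF=p_r(1+\zeta\chi)+O(\delta),\qquad\partial_x\frac{\partial_xF}{\varphi(x)}=\frac{p_r}{\varphi(x)}(\zeta\chi-r)+O(\delta),
\]
and the errors vanish outside the support of $\zeta$. For small $\delta$, then, $F$ is a distribution function with standard normal marginals and a positive density. Moreover $\PP(Y\le y\mid X=x)=\partial_xF/\varphi(x)$ decreases in $x$, and likewise with the variables exchanged.

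Let $g$ be the centered normal density of variance $2+2r$, and let $q(s)=g(s)(1+\chi(s/\delta))$. We have $h(X+Y)\le-\E\log q(X+Y)+\log\int q$. By the Riemann--Lebesgue lemma, as $\delta\to0$ the right side tends to
\[
h_0+\frac12\log(2+2r)-\int_0^1(1+z\chi)\log(1+\chi),\qquad z=\int\zeta p_r .
\]
First let $z\to1$, and then let $1+\chi$ approach $(1+r)\one_{[0,1/(1+r)]}$ on $[0,1]$. The integral tends to $\log(1+r)$, so our bound on $N(X+Y)$ tends to $2e^{2h_0}/(1+r)$.
\end{proof}

These densities have deep troughs, so their couplings are not small in the sense of \eqref{eq:weak}.

\subsection{Relation with the inequality of Madiman, Melbourne and Roberto}

Inequality \eqref{eq:MMR} holds in every dimension and at every coupling strength, so Theorem \ref{thm:intro} does not contain it. Our restriction to real summands is forced by the following example. Let $X$ and $Y$ be standard normal vectors in $\R^2$, jointly Gaussian, and let the only nonzero correlation be $r\in(0,1)$, between the first coordinate of $X$ and the second coordinate of $Y$. The joint density is log-supermodular. The covariance matrix of $X+Y$ has determinant $4-r^2$, so the EPI without conditioning fails for every such $r$.

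The restriction to weak coupling is a limitation of our method. Proposition \ref{prop:cross} and $\E(\sum_{k\le m}G_k^m)^2\ge0$ give $\Gamma_m\le m$, whereas $\Lambda_m$ can be arbitrarily large. So the gain cannot cover the loss when the dependence is strong. We know of no log-supermodular density on $\R^n$ for which \eqref{eq:EPI} fails. Corollary \ref{cor:CW} gives some evidence that \eqref{eq:weak} can be dropped for every $n$, but we have not proved this.

\end{document}
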